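\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[lined,ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Feas}{\mathsf{Feas}}

\title{Stability Thresholds for Globally Minimizing\\ the Sum of Quasi-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
Incremental subgradient methods are known to minimize a sum of $m$ quasi-convex functions globally when the components share a minimizer. We study how far this assumption can be relaxed. The problem is called $\gamma$-stable if one point minimizes every weighted sum of the components with weights in $[1,\gamma]$; a common minimizer is the limiting case $\gamma=\infty$. We consider H\"older continuous components on a compact convex set, accessed through values and quasi-subgradients. For $2\le\gamma\le m$, we give a randomized method that solves every $\gamma$-stable problem to accuracy $\epsilon$ with $\gamma^{O(m/\gamma)}$ oracle calls, times a polynomial in the dimension and $\log(1/\epsilon)$. We prove that $\gamma^{\Omega(m/\gamma)}$ calls are necessary in dimension $m$. Thus polynomial oracle complexity is possible exactly when $\gamma=\Omega(m)$. If the method must also avoid wrong answers on unstable problems, the exponential factor becomes $2^{\Theta(m/\sqrt\gamma)}$ and the threshold becomes $m^2/\log^2m$. Between the two thresholds, a global minimizer is easy to find but can be hard to verify. For sums of concave-convex ratios with denominators in $[1,\kappa]$, the threshold for finding a solution is $\kappa$, independently of $m$. A randomized incremental subgradient method approaches the global optimal value when $\gamma>\kappa$, whereas for fixed $\gamma<\kappa$ every method needs $e^{\Omega(m)}$ oracle calls in the worst case.

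\section{Introduction}
Many decision problems combine several criteria by adding them, and so take the form
\begin{equation}\label{eq-SP}
\begin{array}{ll}
\min & f(x):=\sum_{i=1}^m f_i(x)\\
\text{s.t.} & x\in X,
\end{array}
\end{equation}
where $X\subseteq\R^n$ is convex. For convex components, the problem can be solved by processing one component at a time \cite{NB}. A single quasi-convex function can also be minimized by subgradient steps \cite{Kiwiel}. However, quasi-convexity is lost under addition. The main example is the sum of ratios problem (SOR), which is NP-hard already for two linear ratios \cite{Matsui}; see also \cite{FJ}. Approximation schemes exist for a fixed number of linear ratios \cite{MS}, but their cost is a power of $1/\epsilon$ whose exponent grows with $m$.

Subgradient methods for sums of quasi-convex functions therefore rely on further assumptions. Hazan et al.\ \cite{HLS} require minibatch averages of the components to be locally quasi-convex. Hu, Yu and Yang \cite{HYY} proved global convergence of deterministic and randomized incremental methods under a \emph{homogeneous assumption}: the components have a common minimizer. Their methods skip a component once it reaches its minimal value, which has to be known. They also showed by an example that convergence can fail without the assumption. The homogeneous assumption is natural for feasibility problems, where the theory was developed further in \cite{HLYY}. For the SOR, however, it rules out any conflict among the ratios. This raises the question of how much conflict an efficient global method can tolerate.

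A common minimizer is optimal for \emph{every} nonnegative weighting of the components. Conflict can thus be measured by the range of weights for which one point stays optimal. We call \eqref{eq-SP} \emph{$\gamma$-stable} if some point minimizes $\sum_i w_if_i$ over $X$ for all $w\in[1,\gamma]^m$. Apart from uniqueness, which we do not require, this is the stability notion of Bilu and Linial \cite{BL} for combinatorial problems. Following Makarychev et al.\ \cite{MMV}, we call a method \emph{robust} if, on every instance, it either solves the problem or correctly reports that the instance is not $\gamma$-stable.

The closest earlier results that we know are discrete. Angelidakis et al.\ \cite{AABCD} solve the maximum independent set problem in polynomial time when the stability is a constant fraction of the number of vertices. Chatziafratis et al.\ \cite{CRV} show that, on $k$-extendible independence systems, the greedy algorithm needs stability $k$ and local search needs stability $k^2$. To our knowledge, the complexity of \eqref{eq-SP} as a function of $\gamma$ has not been determined.

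We determine it, up to constants in the exponent and polynomial factors, for H\"older continuous quasi-convex components on a compact convex set, given by a first-order oracle. The results are as follows.
\begin{enumerate}[{\rm(i)}]
\item For $2\le\gamma\le m$, solving a $\gamma$-stable problem takes $\gamma^{\Theta(m/\gamma)}$ oracle calls in the worst case (Theorems \ref{thm-upper} and \ref{thm-lower}). The upper bound is polylogarithmic in $1/\epsilon$, and no minimal value has to be known. The method also has an error bound that holds without stability.
\item For $2\le\gamma\le m^2$, solving it robustly takes $2^{\Theta(m/\sqrt\gamma)}$ calls (Theorems \ref{thm-rupper} and \ref{thm-rlower}). For example, at $\gamma=m$ our method is polynomial, while every oracle method that is correct on all instances needs $2^{\Omega(\sqrt m)}$ calls on one explicit stable instance.
\item For the SOR with denominators in $[1,\kappa]$, a randomized incremental subgradient method succeeds whenever $\gamma>\kappa$, for any number of ratios. For fixed $\gamma<\kappa$, exponentially many calls are needed (Theorems \ref{thm-sor} and \ref{thm-sorlower}).
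\end{enumerate}
The lower bounds hold for randomized methods and use dimension $n=m$.

The idea behind (i) is to learn where each component should be skipped. Without a common minimizer, the right levels are the unknown numbers $f_i(x^*)$. Stability implies that a feasible point undershoots these levels, in total, by at most $1/(\gamma-1)$ times its optimality gap. We first find points that are good for small blocks of components. We then splice the level vectors of two blocks and repair the undershoot by adding random noise. The repaired vector is again attained by a feasible point, so stability resets the bound on its undershoot. For this reason, merging large blocks costs no more than merging small ones.

Section 2 contains notation and auxiliary lemmas. Section 3 presents the two methods and proves the matching lower bounds. Section 4 treats the SOR.

\section{Notations and preliminary results}
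We write $\|\cdot\|$ for the Euclidean norm, $\mathbf B(x,\rho)$ for a closed ball, $P_X$ for the projection onto $X$, and $[m]:=\{1,\dots,m\}$. For $u\in\R^m$, the vectors $u_+,u_-\ge0$ are its positive and negative parts. Inequalities and logarithms of vectors are taken coordinatewise, and $\one$ is the all-ones vector. For $A\subseteq[m]$, we put
\[
A^c:=[m]\setminus A,\qquad u(A):=\sum_{i\in A}u_i,\qquad f_A:=\sum_{i\in A}f_i,\qquad F:=(f_1,\dots,f_m).
\]
The optimal value of \eqref{eq-SP} is $f^*$. A point $x\in X$ is \emph{$\epsilon$-optimal} if $f(x)\le f^*+\epsilon$. Constants in $O(\cdot)$ are absolute.

A function is quasi-convex if its sublevel sets are convex. We use the same subgradients as \cite{HYY,Kiwiel}.
\begin{definition}
A vector $g$ is a quasi-subgradient of $h:\R^n\to\R$ at $x$ if $\langle g,x'-x\rangle\le0$ whenever $h(x')<h(x)$.
\end{definition}
By separation, a continuous quasi-convex function has a unit quasi-subgradient at every point. The following assumption is in force in Sections 2 and 3.

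\begin{assumption}\label{asp}
We have $m\ge2$, and $X$ is nonempty, compact and convex, with diameter at most $R>0$. Each $f_i:\R^n\to\R$ is continuous and quasi-convex. For some $L>0$ and $p\in(0,1]$,
\[
|f_i(x')-f_i(x)|\le L\|x'-x\|^p\quad\text{for all }i\in[m],\ x\in X,\ x'\in\R^n.
\]
\end{assumption}

An \emph{oracle call} at $(i,x)$ returns $f_i(x)$ and a unit quasi-subgradient of $f_i$ at $x$. A method knows $X$, $R$, $L$ and $p$, can project onto $X$, and may be randomized. It must work whichever quasi-subgradients the oracle selects.

The first two lemmas are standard.

\begin{lemma}\label{lem-cut}
Let $\|x_0-z\|\le R$ and $\rho>0$. Suppose that, at each point $x$, a procedure either stops or supplies a unit vector $g$ with $\langle g,x-z\rangle\ge\rho$. Then the iteration $x\leftarrow x-\rho g$ started at $x_0$ stops within $1+(R/\rho)^2$ steps. The central-cut ellipsoid method started from $\mathbf B(x_0,R+\rho)$ stops within $O(n^2\ln(2+R/\rho))$ steps.
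\end{lemma}
\begin{proof}
A step of the first method reduces $\|x-z\|^2$ by at least $\rho^2$. A step of the second keeps $\mathbf B(z,\rho)$ inside the ellipsoid and multiplies its volume by at most $e^{-1/(2n+2)}$; see \cite{GLS}.
\end{proof}

If $z\in X$ and $\dist(x,X)>\rho$, then the unit vector along $x-P_X(x)$ is an admissible $g$ in Lemma \ref{lem-cut}. We call it the \emph{projection cut}.

\begin{lemma}\label{lem-feas}
For $q\in\R^m$ and $\tau>0$, there is a procedure $\Feas(q,\tau)$ that either returns $x\in X$ with $F(x)\le q+\tau\one$ or gives up. It returns a point whenever $F(z)\le q$ for some $z\in X$. With $\rho:=(\tau/(2L))^{1/p}$, it makes
\[
O\big(m\min\{n^2\ln(2+R/\rho),\ 1+(R/\rho)^2\}\big)
\]
oracle calls.
\end{lemma}
\begin{proof}
Start at a point of $X$, run the method of Lemma \ref{lem-cut} with the smaller step bound, and give up when this bound is exceeded. At a point $x$, use the projection cut if $\dist(x,X)>\rho$. Otherwise, if $f_i(x)>q_i+\tau/2$ for some $i$, use a unit quasi-subgradient $g$ of $f_i$. If neither case applies, return $P_X(x)$, which satisfies $F(P_X(x))\le q+\tau\one$ by Assumption \ref{asp}.

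Suppose that $z\in X$ and $F(z)\le q$. In the second case, $f_i(z+\rho g)\le q_i+\tau/2<f_i(x)$, and hence $\langle g,x-z\rangle\ge\rho$. By Lemma \ref{lem-cut}, a point is returned.
\end{proof}

The subgradient version of $\Feas$ is essentially the incremental method of \cite{HYY}, with the levels $q_i$ in place of the minimal values of the components.

We shall choose these levels at random. For $I\subseteq[m]$ and $\lambda,\sigma>0$, let $\mathcal D(I,\lambda,\sigma)$ be the following law of a vector $\xi\in\R^m$ with independent coordinates. For $i\in I$, $\xi_i$ has density $e^{-|t|/\lambda}/(2\lambda)$. For $i\notin I$, $\xi_i$ is exponential with mean $\sigma$.

\begin{lemma}\label{lem-sample}
Let $d\in\R^m$, $\theta>0$ and $A_1,A_2\subseteq I^c$. A vector $\xi$ drawn from $\mathcal D(I,\lambda,\sigma)$ satisfies
\begin{equation}\label{eq-event}
\xi\ge d,\qquad \xi_i\le d_i+\theta\ \ (i\in I),\qquad \xi(A_j)\le d_+(A_j)+4|A_j|\sigma\ \ (j=1,2)
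\end{equation}
with probability at least
\[
\frac12\Big(\frac{\theta}{2\lambda}\Big)^{|I|}\exp\Big(-\frac1\lambda\sum_{i\in I}(|d_i|+\theta)-\frac{d_+(I^c)}{\sigma}\Big).
\]
\end{lemma}
\begin{proof}
For $i\in I$, the density on $[d_i,d_i+\theta]$ is at least $e^{-(|d_i|+\theta)/\lambda}/(2\lambda)$. The event that $\xi_i\ge d_i$ for all $i\notin I$ has probability $e^{-d_+(I^c)/\sigma}$. Given this event, the variables $\xi_i-(d_i)_+$, $i\notin I$, are again exponential with mean $\sigma$. By Markov's inequality, each of the last two conditions in \eqref{eq-event} then fails with probability at most $1/4$.
\end{proof}

The last lemma is used in all three lower bounds. It adapts the device of attaching a random point to a known convex body, familiar from oracle lower bounds in convex geometry \cite{BGKKLS}.

Call $K\subseteq\R^m$ an \emph{upper set} if it is nonempty, closed and convex, and $K+\R^m_+=K$. The function
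\[
h_K(x):=\min\{t\ge0:x+t\one\in K\}
\]
is then finite, convex and $1$-Lipschitz. A \emph{query} at $x$ returns $h_K(x)$ and a subgradient.

Fix a reference upper set $K_0$, and put $y(x):=x+h_{K_0}(x)\one\in K_0$. If $h_{K_0}(x)=0$, let $a(x):=0$. Otherwise $y(x)$ is a boundary point of $K_0$, and we fix an inner normal $a(x)$ there with $\langle a(x),\one\rangle=1$; necessarily $a(x)\ge0$. The \emph{reference answer} at $x$ is the pair $(h_{K_0}(x),-a(x))$.

\begin{lemma}\label{lem-hide}
Let $y^*$ be a random vector, let $S=S(y^*)$ be an upper set containing $y^*$, and let
\begin{equation}\label{eq-K}
K:=\overline{\rm conv}\big((K_0\cap S)\cup(y^*+\R^m_+)\big),
\end{equation}
so that $K$ is an upper set and $y^*\in K\subseteq S$. The reference answer at $x$ is valid for $h_{K_0}$. It is valid for $h_K$ whenever
\begin{equation}\label{eq-hide}
y(x)\in S\quad\text{and}\quad\langle a(x),y^*-y(x)\rangle\ge0.
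\end{equation}
Let the oracle for $h_K$ give the reference answer whenever \eqref{eq-hide} holds. Suppose that $\mathcal E$ is an event determined by $y^*$, and that $\Prob(\mathcal E\text{ occurs and \eqref{eq-hide} fails})\le\omega$ for every fixed $x$. Consider a method that makes at most $N$ queries when given reference answers. With probability at least $\Prob(\mathcal E)-(N+1)\omega$, the following all hold:
\begin{enumerate}[{\rm(i)}]
\item $\mathcal E$ occurs;
\item the runs on $K$ and on $K_0$, with the same random choices, coincide;
\item the returned point $\hat x$, if there is one, satisfies $\hat x+h_K(\hat x)\one\in K_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume \eqref{eq-hide}. Then $y(x)\in K$, so $h_K(x)\le h_{K_0}(x)$. This settles the case $h_{K_0}(x)=0$. Otherwise, the half-space $\{y:\langle a(x),y-y(x)\rangle\ge0\}$ contains $K_0$ and $y^*+\R^m_+$, and hence $K$. Applying this to the point $x'+h_K(x')\one$ gives
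\[
h_K(x')\ge h_{K_0}(x)-\langle a(x),x'-x\rangle\quad\text{for all }x'.
\]
So the reference answer is valid for $h_K$. The same argument, without \eqref{eq-hide}, applies to $h_{K_0}$.

Now fix the random choices of the method. The queries and the output of the reference run are at most $N+1$ points that do not depend on $y^*$. The claim follows from a union bound over these points.
\end{proof}

\section{Level merging methods and complexity analysis}
For $\gamma\ge1$ and $u\in\R^m$, define
\begin{equation}\label{eq-Psi}
\Psi(u):=\min_{w\in[1,\gamma]^m}\langle w,u\rangle=\|u_+\|_1-\gamma\|u_-\|_1=u([m])-(\gamma-1)\|u_-\|_1.
\end{equation}
This function is concave, positively homogeneous and nondecreasing in each coordinate.

\begin{definition}
The $\gamma$-regret of $z\in X$ is
\[
\eta_\gamma(z):=\max_{w\in[1,\gamma]^m}\Big(\langle w,F(z)\rangle-\min_{x\in X}\langle w,F(x)\rangle\Big)=-\min_{x\in X}\Psi(F(x)-F(z)).
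\]
Problem \eqref{eq-SP} is $\gamma$-stable if $\eta_\gamma(z)=0$ for some $z\in X$.
\end{definition}

\begin{remark}
A point of zero regret solves \eqref{eq-SP}, and $\eta_\gamma$ is continuous and nondecreasing in $\gamma$. By compactness and \eqref{eq-Psi}, the components have a common minimizer if and only if the problem is $\gamma$-stable for every $\gamma$. Finite stability arises, for example, at sharp minima. If $f(x)-f(z)\ge\alpha m\|x-z\|$ and $f_i(x)\ge f_i(z)-\zeta\|x-z\|$ for all $i$ and all $x\in X$, where $\alpha,\zeta>0$, then the problem is $(1+\alpha/\zeta)$-stable.
\end{remark}

\begin{example}
The incremental method of \cite{HYY} is shown there to stall for the components $\max\{x+2,0\}$ and $\max\{2-2x,0\}$. Take $X=[-3,3]$. The point $x=1$ minimizes the weighted sum whenever $0<w_1\le2w_2$. Hence this problem is $2$-stable, and Theorem \ref{thm-upper} below solves it.
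\end{example}

The following basic inequality is immediate from the last expression in \eqref{eq-Psi}.

\begin{lemma}\label{lem-BI}
For all $x,z\in X$,
\[
(\gamma-1)\,\|(F(z)-F(x))_+\|_1\le f(x)-f(z)+\eta_\gamma(z).
\]
\end{lemma}

Let $D_0:=mLR^p$. Every feasible point is $D_0$-optimal, so the upper bounds are stated for an accuracy $\epsilon\in(0,D_0)$. Given a failure probability $\delta\in(0,1)$, we write
\[
\Lambda:=\ln\big(m(2+LR^p/\epsilon)\big),\qquad Q:=p^{-1}n^2\Lambda^2\ln(2\Lambda/\delta).
\]

\subsection{Level merging method}
Let $2\le\gamma\le m$, and put
\[
H:=\max\{0,\lfloor\log_2\gamma\rfloor-8\},\qquad\ell:=2^H,\qquad b:=\lceil m/\ell\rceil.
\]
Then $\gamma/512\le\ell\le\gamma$, and
\begin{equation}\label{eq-par}
\ell-1\le\frac{\gamma}{256},\qquad H+1\le\log_2\gamma,\qquad\frac m\gamma\le b\le\frac{1024m}{\gamma}.
\end{equation}
Partition $[m]$ into $\ell$ nonempty blocks of size at most $b$. Place them at the leaves of a complete binary tree of height $H$, and identify each node with the union of the blocks below it. Finally, put
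\[
J:=\Big\lceil\log_2\frac{D_0}\epsilon\Big\rceil,\qquad
\pi:=\frac12(8e^6\gamma)^{-b}e^{-1440(H+1)m/\gamma},\qquad
T:=\Big\lceil\frac1\pi\ln\frac{2mJ}{\delta}\Big\rceil.
\]

\medskip
\begin{algorithm}[H]
Choose $\bar x\in X$\;
\For{$j=0,\dots,J-1$}{
Let $D:=2^{-j}D_0$ and $\sigma:=D/(40(H+1)m)$\;
\ForEach{node $A$, children before parents}{
\eIf{$A$ is a leaf}{let $I:=A$ and $v:=F(\bar x)$\;}
{let $I:=\emptyset$, and let $v$ agree with $F(x_{A'})$ and $F(x_{A''})$ on the children $A'$ and $A''$, respectively, and with $F(\bar x)$ on $A^c$\;}
Let $x_A:=\bar x$\;
\For{$T$ independent trials}{
Draw $\xi$ from $\mathcal D(I,D/b,\sigma)$ and call $\Feas(v+\xi,\sigma)$\;
If it returns $x$ with $f_{A^c}(x)\le f_{A^c}(\bar x)+3D$ and $f_A(x)<f_A(x_A)$, let $x_A:=x$\;}}
Let $\bar x:=x_{[m]}$\;}
Return $\bar x$\;
\caption{Level merging method.}\label{alg-merge}
\end{algorithm}
\medskip

We call one pass of the outer loop a \emph{phase}. No phase increases $f(\bar x)$. The next lemma shows that a phase halves the error bound as long as this bound is at least the regret.

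\begin{lemma}\label{lem-phase}
Fix $z\in X$. Suppose that a phase starts with $f(\bar x)\le f(z)+D$ and $\eta_\gamma(z)\le D$. Then $f(x_{[m]})\le f(z)+D/2$ with probability at least $1-\delta/J$.
\end{lemma}
\begin{proof}
Write $r:=F(z)$ and $\bar r:=F(\bar x)$. Since $\gamma-1\ge\gamma/2$, Lemma \ref{lem-BI} gives
\begin{equation}\label{eq-start}
\|(r-\bar r)_+\|_1\le\frac{4D}{\gamma}\le2D,\qquad\text{and hence}\qquad\|(\bar r-r)_+\|_1\le3D.
\end{equation}
Assign to each node the error allowance
\[
E(A):=\begin{cases}
|A|\big(D/(4m)+\sigma\big),&\text{if $A$ is a leaf},\\
E(A')+E(A'')+32D/\gamma+5|A|\sigma,&\text{if $A$ has children $A',A''$}.
\end{cases}
\]
There are $\ell-1$ internal nodes, on $H$ levels. By \eqref{eq-par},
\[
E(A)\le E([m])\le\frac D4+\frac{32(\ell-1)D}{\gamma}+5(H+1)m\sigma\le\frac D2.
\]
Say that $A$ \emph{succeeds} if $f_A(x_A)\le r(A)+E(A)$ after its trials. It suffices to show that all nodes succeed with probability at least $1-\delta/J$.

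We first bound the undershoot at a successful node. By construction, $f_{A^c}(x_A)\le\bar r(A^c)+3D$. Together with \eqref{eq-start}, this gives $f(x_A)-f(z)\le D/2+3D+3D\le7D$. Lemma \ref{lem-BI} then yields
\begin{equation}\label{eq-reset}
\|(r-F(x_A))_+\|_1\le\frac{16D}{\gamma}.
\end{equation}
This bound does not depend on the height of $A$.

Now let $A$ be a leaf, or a node whose children have succeeded. Condition on everything that happened before its trials, and put $d:=r-v$. By \eqref{eq-start}, $d_+(A^c)\le4D/\gamma$. Apply Lemma \ref{lem-sample} with $\theta:=D/(4m)$ and $A_1:=A^c$. Take $A_2:=\emptyset$ for a leaf and $A_2:=A$ otherwise.

Suppose that \eqref{eq-event} holds in some trial. Then $v+\xi\ge F(z)$, so $\Feas$ returns a point $x$ with $F(x)\le v+\xi+\sigma\one$. This point satisfies
\[
f_{A^c}(x)\le\bar r(A^c)+d_+(A^c)+5m\sigma\le\bar r(A^c)+3D.
\]
If $A$ is a leaf, then $f_A(x)\le r(A)+|A|(\theta+\sigma)=r(A)+E(A)$. If $A$ is internal, then \eqref{eq-reset} for its two children gives $d_+(A)\le32D/\gamma$, and so
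\[
f_A(x)\le v(A)+d_+(A)+5|A|\sigma\le r(A)+E(A).
\]
In both cases $A$ succeeds.

It remains to estimate the probability of \eqref{eq-event}. Here $\lambda=D/b$, so $\theta/(2\lambda)=b/(8m)\ge1/(8\gamma)$, and $|I|\le b$. The sum $\sum_{i\in I}(|d_i|+\theta)$ is empty at an internal node, and is at most $6D$ at a leaf by \eqref{eq-start}. Moreover, $d_+(I^c)\le36D/\gamma$. By Lemma \ref{lem-sample}, each trial satisfies \eqref{eq-event} with probability at least $\pi$. Thus $A$ is the first node to fail with probability at most $(1-\pi)^T\le\delta/(2mJ)$. Since there are fewer than $2m$ nodes, the lemma follows.
\end{proof}

\begin{theorem}\label{thm-upper}
Let Assumption \ref{asp} hold and let $2\le\gamma\le m$. Algorithm \ref{alg-merge} makes at most $\gamma^{O(m/\gamma)}Q$ oracle calls. With probability at least $1-\delta$, its output $\hat x$ satisfies
\begin{equation}\label{eq-main}
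f(\hat x)\le\min_{z\in X}\{f(z)+\eta_\gamma(z)\}+\epsilon.
\end{equation}
In particular, if the problem is $\gamma$-stable, then $\hat x$ is $\epsilon$-optimal with this probability.
\end{theorem}
\begin{proof}
Let $z$ attain the minimum in \eqref{eq-main}. Let $j$ be the least index with $j=J$ or $2^{-j}D_0<\eta_\gamma(z)$. Initially $f(\bar x)\le f(z)+D_0$. By Lemma \ref{lem-phase}, with probability at least $1-\delta$, after $j$ phases we have
\[
f(\bar x)\le f(z)+2^{-j}D_0\le f(z)+\max\{\eta_\gamma(z),\epsilon\}.
\]
Later phases do not increase $f(\bar x)$, so \eqref{eq-main} follows.

The method calls $\Feas$ at most $2mJT$ times, and $J=O(\Lambda)$. Each call has tolerance at least $\epsilon/(40m^2)$, and so costs $O(mn^2\Lambda/p)$ oracle calls by Lemma \ref{lem-feas}. By \eqref{eq-par}, $1/\pi\le\gamma^{O(m/\gamma)}$. Powers of $m$ are absorbed, because $m=\gamma\cdot(m/\gamma)\le\gamma^{2m/\gamma}$.
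\end{proof}

\begin{remark}
For $\gamma>m$, one runs the method with $m$ in place of $\gamma$. The second bound in Lemma \ref{lem-feas} gives a version whose number of calls does not depend on $n$, at the price of a power of $1/\epsilon$. We have not tried to optimize the constants.
\end{remark}

We next show that the exponent in Theorem \ref{thm-upper} has the right order, including the factor $\ln\gamma$. The hard instances have $n=m$ and
\begin{equation}\label{eq-hard}
f_i(x):=\frac1\beta\ln\max\{1,\ x_i+h_K(x)\},\qquad\beta:=3\ln m,
\end{equation}
where $K$ is an upper set. Each $f_i$ is a nondecreasing function of a convex function, and is therefore quasi-convex. It is $1$-Lipschitz because $\beta>2$.

An oracle call can be answered from one query to $h_K$. Indeed, let $-a$ be a subgradient of $h_K$ at $x$, and let $e_i$ be the $i$th coordinate vector. Then $e_i-a$ is a quasi-subgradient of $f_i$. If it is zero, then $x$ minimizes $f_i$, and any unit vector may be returned.

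\begin{theorem}\label{thm-lower}
Let $2\le\gamma\le m$, $n=m$, $L=p=1$, $\epsilon=1/2$ and $X=[1,(10m)^\beta]^m$, so that $\Lambda=O(\ln^2m)$. Suppose that a method makes at most $N$ oracle calls and, on every $\gamma$-stable problem with these data, returns an $\epsilon$-optimal point with probability at least $2/3$. Then
\[
N\ge\tfrac15\,\gamma^{m/(900\gamma)}-1.
\]
\end{theorem}
\begin{proof}
Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$. Put
\[
r_i^*:=\ln(1/U_i),\qquad y_i^*:=U_i^{-\beta},\qquad k:=e^{-5}\,\frac{m\ln\gamma}{\gamma},
\]
and define the upper sets
\[
K_0:=\Big\{y>0:\sum_{i=1}^m y_i^{-1/\beta}\le k\Big\},\qquad
S:=\big\{y>0:\Psi(\beta^{-1}\ln y-r^*)\ge0\big\}.
\]
Define $K$ by \eqref{eq-K} and the components by \eqref{eq-hard}.

Let $\mathcal E$ be the event that $\min_iU_i\ge1/(10m)$ and $r^*([m])\le4m$. Since $\E e^{r_i^*/2}=2$, we have $\Prob(\mathcal E)\ge1-\frac1{10}-(2e^{-2})^m\ge\frac45$. On $\mathcal E$ we have $y^*\in X$ and $F(y^*)=r^*$. For every $x$, the point $x+h_K(x)\one$ lies in $S$, so $\Psi(F(x)-r^*)\ge0$. Hence the problem is $\gamma$-stable on $\mathcal E$.

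We now estimate the probability that \eqref{eq-hide} fails. Fix $y\in K_0$, and put $t_i:=y_i^{-1/\beta}$ and $u:=\beta^{-1}\ln y-r^*$. Then $\sum_it_i\le k$ and $u_i=\ln(U_i/t_i)$. By Jensen's inequality and $\ln\gamma\le\sqrt\gamma$, on $\mathcal E$ we have
\begin{equation}\label{eq-gap}
u([m])\ge m\ln(m/k)-4m\ge m\big(1+\tfrac12\ln\gamma\big)\ge\max\{m,4\gamma k\}.
\end{equation}
The expectation of $\max\{1,\sqrt{t_i/U_i}\}$ is $1+t_i$ if $t_i\le1$, and is $2\sqrt{t_i}\le1+t_i$ otherwise. Therefore $\E e^{\|u_-\|_1/2}\le e^k$, and $\Prob(\|u_-\|_1>4k)\le e^{-k}$. By \eqref{eq-Psi} and \eqref{eq-gap},
\[
\Prob(\mathcal E\text{ occurs and }y\notin S)\le e^{-k}.
\]

Next, let $y$ be a boundary point of $K_0$. Then $\sum_it_i=k$, and the inner normal $a$ is proportional to $(t_i/y_i)_i$. The inequality $\langle a,y^*-y\rangle<0$ reads
\[
\sum_{i=1}^m t_i(t_i/U_i)^\beta<k.
\]
For each $i$ with $t_i\ge k/(2m)$, it implies $(t_i/U_i)^\beta<2m\le e^\beta$, that is, $U_i>t_i/e$. These $t_i$ sum to at least $k/2$. So the inequality holds with probability at most $e^{-k/(2e)}$.

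Thus Lemma \ref{lem-hide} applies with $\omega=2e^{-k/6}$. With probability at least $\frac45-(N+1)\omega$, the event $\mathcal E$ occurs and $\hat x+h_K(\hat x)\one\in K_0$. In that case the problem is stable and, by \eqref{eq-gap}, $f(\hat x)-f^*\ge m>\epsilon$. This probability cannot exceed $\frac13$. Hence $N+1\ge\frac15e^{k/6}\ge\frac15\gamma^{m/(900\gamma)}$.
\end{proof}

\subsection{Robust level merging method}
The user of Algorithm \ref{alg-merge} may not know whether the problem is stable. In this subsection we determine the cost of protection against a wrong answer.

\begin{definition}
A method is $\gamma$-robust with error $\delta$ if, on every problem satisfying Assumption \ref{asp}, with probability at least $1-\delta$ it either returns an $\epsilon$-optimal point or correctly reports that the problem is not $\gamma$-stable.
\end{definition}

Let $2\le\gamma\le m^2$, and put $\ell':=\lfloor\sqrt{\gamma/2}\rfloor$ and $b':=\lceil m/\ell'\rceil$. Then $1\le\ell'\le\min\{m,\gamma/2\}$ and $b'\le6m/\sqrt\gamma$. Partition $[m]$ into $\ell'$ groups of size at most $b'$, and put
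\[
\epsilon':=\frac{\epsilon}{32m},\qquad
\pi':=\frac12(16e^3)^{-b'}e^{-64\ell'm/\gamma},\qquad
T':=\Big\lceil\frac{\ln(1/\delta)}{\pi'}\Big\rceil.
\]

\medskip
\begin{algorithm}[H]
Run Algorithm \ref{alg-merge} with parameters $\min\{\gamma,m\}$, $\epsilon'$ and $\delta$, and let $\hat x$ be its output\;
\ForEach{$D\in\{D_0,D_0/2,\dots\}$ with $D\ge\epsilon/(2m)$, and each subset $I$ of a group}{
\For{$T'$ independent trials}{
Draw $\xi$ from $\mathcal D\big(I,D/b',\gamma D/(32m)\big)$ and call $\Feas\big(F(\hat x)+\xi,D/(8m)\big)$\;
If it returns $x$ with $\Psi(F(x)-F(\hat x))<-2\gamma\epsilon'$, report ``not $\gamma$-stable'' and stop\;}}
Return $\hat x$\;
\caption{Robust level merging method.}\label{alg-robust}
\end{algorithm}
\medskip

\begin{theorem}\label{thm-rupper}
Let Assumption \ref{asp} hold and let $2\le\gamma\le m^2$. Algorithm \ref{alg-robust} is $\gamma$-robust with error $\delta$, and it makes at most $2^{O(m/\sqrt\gamma)}m^{O(1)}Q$ oracle calls.
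\end{theorem}
\begin{proof}
Since $\ln\gamma\le\sqrt\gamma$, Theorem \ref{thm-upper} shows that the first line obeys the stated bound. The loop covers $O(\Lambda)$ values of $D$ and at most $m2^{b'}$ subsets, and $1/\pi'\le2^{O(m/\sqrt\gamma)}$. Lemma \ref{lem-feas} gives the bound on the number of calls.

Suppose that $\eta_\gamma(z)=0$ for some $z\in X$. With probability at least $1-\delta$, the point $\hat x$ is $\epsilon'$-optimal. In that case Lemma \ref{lem-BI} gives $\|(F(z)-F(\hat x))_+\|_1\le\epsilon'$, and hence $\|(F(\hat x)-F(z))_+\|_1\le2\epsilon'$. As $\Psi$ is superadditive, every $x\in X$ satisfies
\[
\Psi(F(x)-F(\hat x))\ge\Psi(F(x)-F(z))+\Psi(F(z)-F(\hat x))\ge-2\gamma\epsilon'.
\]
So the method returns $\hat x$, and it is correct on stable problems.

On an unstable problem, the only possible error is to return a point that is not $\epsilon$-optimal. Condition on $\hat x$, and suppose that $f(\hat x)>f^*+\epsilon$. Let $x^*$ solve \eqref{eq-SP}, and put $d:=F(x^*)-F(\hat x)$. Then $\|d_+\|_1+\epsilon<\|d_-\|_1\le D_0$. Choose a group $A$ that maximizes $W:=d_-(A)$, and let $I:=\{i\in A:d_i<0\}$. We have
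\[
W>\epsilon/m,\qquad\|d_+\|_1\le\ell'W\le\gamma W/2.
\]
In particular, the loop contains a value of $D$ with $D\le W<2D$.

For this pair $(D,I)$, apply Lemma \ref{lem-sample} with $\theta:=D/(8b')$ and $A_1=A_2:=I^c$. Here $\theta/(2\lambda)=1/16$, $\sum_{i\in I}(|d_i|+\theta)\le3D$ and $d_+(I^c)\le2\ell'D$. So each trial satisfies \eqref{eq-event} with probability at least $\pi'$. In such a trial $F(\hat x)+\xi\ge F(x^*)$, and $\Feas$ returns a point $x$. Using the weights $\gamma$ on $I$ and $1$ on $I^c$ in \eqref{eq-Psi}, we obtain
\begin{align*}
\Psi(F(x)-F(\hat x))&\le\gamma\xi(I)+\xi(I^c)+\frac{\gamma D}8\\
&\le\gamma\Big(-W+\frac D8\Big)+\Big(\frac{\gamma W}2+\frac{\gamma D}8\Big)+\frac{\gamma D}8
\le-\frac{\gamma D}8<-2\gamma\epsilon'.
\end{align*}
The last inequality holds because $D>\epsilon/(2m)$. Therefore $\hat x$ is returned with probability at most $(1-\pi')^{T'}\le\delta$.
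\end{proof}

The square root in Theorem \ref{thm-rupper} cannot be avoided, even on one fixed stable problem.

\begin{theorem}\label{thm-rlower}
Let $2\le\gamma\le m^2$ and $\epsilon=1/2$. There is a $\gamma$-stable problem with $n=m$, $L=p=1$ and $\Lambda=O(\sqrt\gamma\ln m)$ that has the following property. If a method is $\gamma$-robust with error $1/3$ and makes at most $N$ oracle calls on this problem, then
\[
N\ge\tfrac15\,e^{m/(400\sqrt\gamma)}-1.
\]
\end{theorem}
\begin{proof}
Let $s:=\sqrt\gamma$, $X:=[1,e^{\beta(s+2)}]^m$ and
\[
K_0:=\{y>0:\Psi(\beta^{-1}\ln y-\one)\ge0\}.
\]
The problem is given by \eqref{eq-hard} with $K=K_0$, together with the reference answers. We have $F(e^\beta\one)=\one$, and $\Psi(F(x)-\one)\ge0$ for all $x$. Thus it is $\gamma$-stable, with optimal value $m$.

Let $r_1^*,\dots,r_m^*$ be independent. Each equals $s+2$ with probability $1/(100s)$, equals $2$ with probability $1/100$, and equals $0$ otherwise. Put $y_i^*:=e^{\beta r_i^*}$ and $S:=\R^m$, and define a second problem by \eqref{eq-K} and \eqref{eq-hard}. In this problem $y^*\in X$ has value $r^*([m])$. Let $\mathcal E$ be the event that $r^*([m])\le m/2$. Since $\E r_i^*\le1/20$, Markov's inequality gives $\Prob(\mathcal E)\ge9/10$.

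Fix a boundary point $y$ of $K_0$, and put $u:=\beta^{-1}\ln y-\one$. Then $\Psi(u)=0$, that is, $\|u_+\|_1=\gamma\|u_-\|_1$. Let $w$ attain the minimum in \eqref{eq-Psi}. Every $y'\in K_0$ satisfies
\[
0\le\sum_iw_i\ln(y_i'/y_i)\le\sum_iw_i(y_i'/y_i-1).
\]
So we may take the inner normal $a$ proportional to $(w_i/y_i)_i$. If $\langle a,y^*-y\rangle<0$, then
\[
\sum_iw_ie^{\beta(r_i^*-1-u_i)}<\sum_iw_i\le m^3=e^\beta,
\]
and consequently
\begin{equation}\label{eq-dom}
r_i^*<u_i+2\quad\text{for all }i.
\end{equation}
This is impossible unless $u_i>-2$ for all $i$, which we therefore assume. There are two cases.
\begin{enumerate}[(a)]
\item At least $m/2$ coordinates have $u_i\le s$. By \eqref{eq-dom}, none of them has $r_i^*=s+2$. This has probability at most $e^{-m/(200s)}$.
\item Otherwise $\|u_+\|_1>ms/2$, so $\|u_-\|_1>m/(2s)$. Then more than $m/(4s)$ coordinates have $u_i<0$. By \eqref{eq-dom}, all of them have $r_i^*=0$. This has probability at most $e^{-m/(400s)}$.
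\end{enumerate}

Hence Lemma \ref{lem-hide} applies with $\omega=e^{-m/(400s)}$. On the first problem, the method returns a point with probability at least $2/3$. So, with probability at least $\frac23-\frac1{10}-(N+1)\omega$, it returns on the second problem a point of value at least $m$ while the optimal value is at most $m/2$. Such an answer is wrong, so this probability is at most $\frac13$. It follows that $(N+1)\omega\ge\frac15$.
\end{proof}

\begin{corollary}
Let $\gamma=\gamma(m)\ge2$, and allow failure probability $1/3$. Under Assumption \ref{asp}, the $\gamma$-stable problems can be solved with a number of oracle calls polynomial in $m$, $n$, $1/p$ and $\Lambda$ if and only if $\gamma=\Omega(m)$. A $\gamma$-robust method with such a bound exists if and only if $\gamma=\Omega(m^2/\ln^2m)$.
\end{corollary}
\begin{proof}
For sufficiency, apply Theorem \ref{thm-upper} with $\min\{\gamma,m\}$ and Theorem \ref{thm-rupper} with $\min\{\gamma,m^2\}$. If $m/\gamma\to\infty$ along a subsequence, then $(m\ln\gamma)/(\gamma\ln m)\to\infty$ along it, as one sees by separating the cases $\gamma\ge\sqrt m$ and $\gamma<\sqrt m$. The bound of Theorem \ref{thm-lower} is then superpolynomial in $m$. The same holds for Theorem \ref{thm-rlower} if $m/(\sqrt\gamma\ln m)\to\infty$ along a subsequence. In both theorems $n$, $1/p$ and $\Lambda$ are polynomially bounded in $m$.
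\end{proof}

\section{Application to sum of ratios problems}
We now consider the problem that motivated \cite{HYY}:
\begin{equation}\label{eq-SOR}
\begin{array}{ll}
\max&\sum_{i=1}^m p_i(x)/c_i(x)\\
\text{s.t.}&x\in X.
\end{array}
\end{equation}
It has the form \eqref{eq-SP} with $f_i:=-p_i/c_i$ on $X$, and regret and stability are defined as before. In this section, an oracle call at $(i,x)$ returns $p_i(x)$, $c_i(x)$, a supergradient $p_i'(x)$ and a subgradient $c_i'(x)$. For $x\in X$ we put
\[
g_i(x):=\frac{p_i(x)}{c_i(x)}\,c_i'(x)-p_i'(x).
\]
This is a subgradient of the parametric function used by Dinkelbach \cite{Dinkelbach}. The following assumption replaces Assumption \ref{asp}.

\begin{assumption}\label{asp-sor}
The set $X$ is nonempty, compact and convex, with diameter at most $R>0$. Each $p_i$ is concave and each $c_i$ is convex on $\R^n$. On $X$ we have $p_i\ge0$, $1\le c_i\le\kappa$ and $\|g_i\|\le G$, where $G>0$.
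\end{assumption}

A numerator and its denominator can be scaled together. So $\kappa$ measures only the factor by which each denominator varies over $X$.

Starting from $x_0\in X$, consider the randomized incremental subgradient method
\begin{equation}\label{eq-inc}
x_{k+1}:=P_X\big(x_k-\nu\,g_{i_k}(x_k)\big),\qquad k=0,\dots,N-1,
\end{equation}
where $\nu:=R/(G\sqrt N)$ and the indices $i_k$ are independent and uniform on $[m]$. Unlike the methods of \cite{HYY}, it skips no component and does not normalize its directions.

\begin{theorem}\label{thm-sor}
Let Assumption \ref{asp-sor} hold, let $\gamma>\kappa$, and put $\vartheta:=(\gamma-\kappa)/(\gamma-1)$.
\begin{enumerate}[{\rm(i)}]
\item For every $z\in X$, the iterates \eqref{eq-inc} satisfy
\[
\frac1N\sum_{k=0}^{N-1}\E f(x_k)\le f(z)+\frac{\kappa-1}{\gamma-\kappa}\,\eta_\gamma(z)+\frac{mGR}{\vartheta\sqrt N}.
\]
For a $\gamma$-stable problem, the left side is thus at most $f^*+mGR/(\vartheta\sqrt N)$.
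\item For a $\gamma$-stable problem, an $\epsilon$-optimal point can be found deterministically with $O\big(mn^2\ln(2+mGR/(\vartheta\epsilon))\big)$ oracle calls.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $x,z\in X$. The function $-f_i(x)c_i(\cdot)-p_i(\cdot)$ is convex, vanishes at $x$, and has the subgradient $g_i(x)$ there. Evaluating it at $z$ gives
\[
\langle g_i(x),x-z\rangle\ge c_i(z)\big(f_i(x)-f_i(z)\big).
\]
We sum over $i$, and use $1\le c_i(z)\le\kappa$ and Lemma \ref{lem-BI}, which relies only on the definition of regret:
\begin{align}
\sum_{i=1}^m\langle g_i(x),x-z\rangle&\ge f(x)-f(z)-(\kappa-1)\|(F(z)-F(x))_+\|_1\notag\\
&\ge\vartheta\big(f(x)-f(z)\big)-(1-\vartheta)\eta_\gamma(z).\label{eq-sorBI}
\end{align}

(i) We use \eqref{eq-sorBI} in the way that weak quasi-convexity is used in \cite{HMR}. Since $P_X$ is nonexpansive,
\[
\E\|x_{k+1}-z\|^2\le\E\|x_k-z\|^2-\frac{2\nu}m\Big(\vartheta\big(\E f(x_k)-f(z)\big)-(1-\vartheta)\eta_\gamma(z)\Big)+\nu^2G^2.
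\]
Sum over $k$, insert the value of $\nu$, and note that $(1-\vartheta)/\vartheta=(\kappa-1)/(\gamma-\kappa)$.

(ii) Let $\eta_\gamma(z)=0$ and $\rho:=\vartheta\epsilon/(2mG)$, and run the ellipsoid method of Lemma \ref{lem-cut}. At a center $x$ with $\dist(x,X)>\rho$, use the projection cut. Otherwise, record $x':=P_X(x)$ and cut along $g:=\sum_ig_i(x')$, stopping if $g=0$. If $x'$ is not $\epsilon$-optimal, then \eqref{eq-sorBI} shows that $g\ne0$ and
\[
\langle g,x-z\rangle\ge\vartheta\epsilon-mG\rho\ge\rho\|g\|.
\]
By Lemma \ref{lem-cut}, an $\epsilon$-optimal point is recorded within $O(n^2\ln(2+R/\rho))$ steps. Return the best recorded point.
\end{proof}

The last theorem shows that no oracle method can lower the threshold $\kappa$.

\begin{theorem}\label{thm-sorlower}
Let $1\le\gamma<\kappa$, and put $\mu:=(\kappa-\gamma)/(2\kappa(\kappa+1))$. Consider the $\gamma$-stable problems \eqref{eq-SOR} that satisfy Assumption \ref{asp-sor} with $X=[0,1]^m$, $G=2\kappa$ and affine denominators. Suppose that a method makes at most $N$ oracle calls and, on each such problem, returns a $(\mu m/5)$-optimal point with probability at least $2/3$. Then
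\[
N\ge\tfrac23\,e^{\mu^2m/(8\gamma^2)}-2.
\]
\end{theorem}
\begin{proof}
Let $\chi(t):=t/(1+(\kappa-1)t)$ for $t\ge0$, and $\chi(t):=t$ for $t<0$. This function is increasing, concave and $1$-Lipschitz. We apply it to vectors coordinatewise. Let $y^*$ be uniform on $\{0,1\}^m$, put $\rho:=\mu/(4\gamma)$, and define the upper sets
\[
K_0:=\mathbf B\big(\tfrac12\one,\rho\sqrt m\big)+\R^m_+,\qquad S:=\{y:\Psi(\chi(y)-\chi(y^*))\ge0\}.
\]
With $K$ given by \eqref{eq-K}, let
\[
c_i(x):=1+(\kappa-1)x_i,\qquad p_i(x):=2c_i(x)-x_i-h_K(x).
\]
On $X$ we have $0\le h_K\le1$, so $0\le p_i/c_i\le2$ and $\|g_i\|\le2(\kappa-1)+2=2\kappa$. Thus Assumption \ref{asp-sor} holds. An oracle call is answered from one query to $h_K$. For $x\in X$,
\begin{equation}\label{eq-chi}
f_i(x)+2=\frac{x_i+h_K(x)}{c_i(x)}\ge\chi\big(x_i+h_K(x)\big),
\end{equation}
with equality at $y^*$. Since $K\subseteq S$, the problem is $\gamma$-stable for every $y^*$.

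The random variable $\Psi(\chi(\frac12\one)-\chi(y^*))$ is a sum of $m$ independent terms. Each equals $1/(\kappa+1)$ or $-\gamma/(\kappa(\kappa+1))$ with equal probability, so it has mean $\mu$ and lies in an interval of length at most $1$. Let $\mathcal E$ be the event that the sum is at least $\mu m/2$. Hoeffding's inequality gives $\Prob(\mathcal E)\ge1-e^{-\mu^2m/2}\ge1-e^{-2\rho^2m}$.

Every $y\in K_0$ dominates a vector within $\ell_1$-distance $\rho m$ of $\frac12\one$. Hence, on $\mathcal E$,
\begin{equation}\label{eq-sorgap}
\sum_{i=1}^m\big(\chi(y_i)-\chi(y_i^*)\big)\ge\Psi(\chi(y)-\chi(y^*))\ge\frac{\mu m}2-\gamma\rho m=\frac{\mu m}4
\quad\text{for all }y\in K_0.
\end{equation}
In particular, $K_0\subseteq S$ on $\mathcal E$.

If $a$ is an inner normal at a boundary point $y$ of $K_0$, then $\langle a,y\rangle=\langle a,\frac12\one\rangle-\rho\sqrt m\,\|a\|$. Hoeffding's inequality therefore gives $\Prob(\langle a,y^*-y\rangle<0)\le e^{-2\rho^2m}$. So Lemma \ref{lem-hide} applies with $\omega=e^{-2\rho^2m}$. By \eqref{eq-chi} and \eqref{eq-sorgap}, the output has error at least $\mu m/4$ with probability at least $1-(N+2)\omega$. This probability is at most $1/3$, and the bound follows.
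\end{proof}

\begin{remark}
Fix $\gamma$ and $\kappa$, and take $X=[0,1]^m$ and $G=2\kappa$. If $\gamma>\kappa$, Theorem \ref{thm-sor}(i) reaches any fixed expected error per ratio in a number of steps linear in $m$. If $\gamma<\kappa$, a small fixed error per ratio requires a number of calls exponential in $m$. The boundary case $\gamma=\kappa$ is not settled here.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AABCD} H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis and C. Dan, Bilu--Linial stability, certified algorithms and the independent set problem, \emph{Proc. ESA}, 2019.
\bibitem{BL} Y. Bilu and N. Linial, Are stable instances easy?, \emph{Combin. Probab. Comput.} 21 (2012).
\bibitem{BGKKLS} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and M. Simonovits, Deterministic and randomized polynomial-time approximation of radii, \emph{Mathematika} 48 (2001).
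\bibitem{CRV} V. Chatziafratis, T. Roughgarden and J. Vondr\'ak, Stability and recovery for independence systems, \emph{Proc. ESA}, 2017.
\bibitem{Dinkelbach} W. Dinkelbach, On nonlinear fractional programming, \emph{Management Sci.} 13 (1967).
\bibitem{FJ} R. W. Freund and F. Jarre, Solving the sum-of-ratios problem by an interior-point method, \emph{J. Global Optim.} 19 (2001).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{HMR} M. Hardt, T. Ma and B. Recht, Gradient descent learns linear dynamical systems, \emph{J. Mach. Learn. Res.} 19 (2018).
\bibitem{HLS} E. Hazan, K. Y. Levy and S. Shalev-Shwartz, Beyond convexity: stochastic quasi-convex optimization, \emph{Proc. NIPS}, 2015; arXiv:1507.02030.
\bibitem{HLYY} Y. Hu, G. Li, C. K. W. Yu and T. L. Yip, Quasi-convex feasibility problems: subgradient methods and convergence rates, \emph{European J. Oper. Res.} 298 (2022).
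\bibitem{HYY} Y. Hu, C. K. W. Yu and X. Yang, Incremental subgradient methods for minimizing the sum of quasi-convex functions, arXiv:1710.06073 (2017); journal version in \emph{J. Global Optim.} 75 (2019).
\bibitem{Kiwiel} K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, \emph{Math. Program.} 90 (2001).
\bibitem{MMV} K. Makarychev, Y. Makarychev and A. Vijayaraghavan, Bilu--Linial stable instances of max cut and minimum multiway cut, \emph{Proc. SODA}, 2014.
\bibitem{Matsui} T. Matsui, NP-hardness of linear multiplicative programming and related problems, \emph{J. Global Optim.} 9 (1996).
\bibitem{MS} S. Mittal and A. S. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, \emph{Math. Program.} 141 (2013).
\bibitem{NB} A. Nedi\'c and D. P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, \emph{SIAM J. Optim.} 12 (2001).
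\end{thebibliography}

\end{document}
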